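\documentclass{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{pifont}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\projSet}{\mathcal{P}}
\newcommand{\allocSet}{\mathcal{A}}
\newcommand{\profile}{\boldsymbol{A}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\title{Maximum Likelihood Costs a Constant Factor of Proportionality: The Case of Participatory Budgeting with Cost Satisfaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rey and Endriss showed that the best-known proportional rules for participatory budgeting violate weak reinforcement, and hence are not maximum likelihood estimators. They asked whether proportionality itself is to blame. For arbitrary costs and cost satisfaction, we show that it is, but only by a constant factor. Suppose groups must be $\alpha$ times their usual size to claim representation. For $\alpha<5/4$, no anonymous rule satisfies both weak reinforcement and proportional justified representation. For $\alpha=144$, and with all feasible allocations admitted as ground truths, some maximum likelihood estimator satisfies extended justified representation on every instance and profile, with no additive loss. For any additive satisfaction function, the same construction approximates the core within constant factors in group size and satisfaction. The estimator is not exhaustive, it relies on a fixed order of the projects, and its noise model is built for the purpose.
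\end{abstract}

\section{Introduction}

In \emph{participatory budgeting} (PB), a community votes on projects of different costs, and a rule turns the votes into a set of projects that fits a budget. There are two established ways of arguing for such a rule. One is to show that it is \emph{proportional}: a group of voters who agree on some projects obtains as much satisfaction as its share of the budget could buy. The other is \emph{epistemic}: the votes are read as noisy observations of a correct allocation, and the rule is shown to be the \emph{maximum likelihood estimator} (MLE) of that allocation under some noise model.

Can one rule be defended in both ways? \citet{ReEn25} proved that Sequential Phragm\'en and the Method of Equal Shares cannot. Both fail \emph{weak reinforcement}, the requirement that merging two electorates with the same outcome should preserve that outcome, and every MLE meets this requirement. The two rules that Rey and Endriss did identify as MLEs for arbitrary costs are far from proportional, as they may fund a single project and leave almost all of the budget unspent. They left open whether proportionality and weak reinforcement are formally incompatible.

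When all projects have the same cost there is no such conflict, because Proportional Approval Voting (PAV) has both properties \citep{ABC17,LaSk21}. But PAV loses its proportionality guarantees when costs differ \citep{PPS21}. So the question is about unequal costs, and it has a quantitative side. If an MLE must give up some proportionality, does the loss grow with the number of projects or the spread of their costs?

\paragraph{Contribution.}
We measure the loss by the factor $\alpha$ by which a group must exceed its usual size before it is guaranteed representation. This gives relaxations $\alpha$-PJR and $\alpha$-EJR of proportional and extended justified representation.

We first answer the question of Rey and Endriss for anonymous rules. Weak reinforcement is incompatible with $\alpha$-PJR for every $\alpha<5/4$ under cost satisfaction, and for every $\alpha<3/2$ under cardinality satisfaction (Theorem~\ref{thm:lower}). For arbitrary costs, this replaces results about individual rules by one about all rules satisfying PJR. It needs no neutrality assumption and excludes MLEs for any set of admissible ground truths.

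Our main result is that, under cost satisfaction, the loss is bounded by an absolute constant. With all feasible allocations as possible ground truths, there is an MLE satisfying $144$-EJR (Theorem~\ref{thm:main}). The guarantee has no ``up to one project'' clause. For every additive satisfaction function, the construction gives an MLE whose outcomes lie in the core up to a factor $72(1+1/\delta)$ in group size and $1+\delta$ in satisfaction, for all $\delta>0$ at once. The idea is that a sequential rule based on linear comparisons can be imitated by an MLE if its outcome reveals every decision it has taken. We arrange this by recording those decisions in the choice of which cheap projects to leave out. This is an existence result: we do not claim that the noise model is realistic, or that the rule is neutral or efficiently computable.

Finally, a short argument shows that the two normalised utilitarian rules left unclassified by Rey and Endriss are not MLEs (Proposition~\ref{prop:normalised}).

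\paragraph{Related work.}
\citet{CoSa05} began the systematic study of which voting rules are MLEs. The link with additive scores, obtained by exponentiating scores into probabilities, was developed by \citet{CRX09} and \citet{Piva13}. In PB, \citet{GKSA19} give an MLE for divisible projects, and \citet{HIEX26} measure how well common rules recover project quality in a given signal model.

The axioms we use come from multi-winner voting \citep{ABC17} and were adapted to PB by \citet{ALT18}, \citet{PPS21}, \citet{LCG22} and \citet{BFLMP23}. Without epistemic requirements, EJR can always be satisfied exactly \citep{PPS21}, and the core up to a constant factor in group size \citep{JMW20}.

Closest to our work is that of \citet{PaSc26} on committee elections. They show that reinforcement is incompatible with perfect representation and with laminar proportionality. Our negative result follows their pattern of splitting one electorate in two ways. They also obtain a reinforcing rule satisfying justified representation by scanning the candidates in a fixed order, and Step~1 of our construction is a cost-weighted scan of this kind. Step~2 uses a smoothed Nash welfare in the spirit of \citet{FMS18}. It bounds spending by removing a project from the maximiser of a cost-penalised objective, as does \citet{Skow26}. Lexicographic composition of scores goes back to \citet{Smit73} and \citet{Youn75}, and our recording device is inspired by coding for memories with defective cells \citep{KuTs74}.

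\section{Preliminaries}

We work in the model of \citet{ReEn25}, which we summarise here.

\subsection{Participatory Budgeting}

An \emph{instance} $I=\langle\projSet,c,b\rangle$ consists of a finite nonempty set $\projSet$ of projects, a positive integer cost $c(p)$ for each project, and a positive integer budget $b$. A \emph{ballot} is any set $A\subseteq\projSet$, possibly empty. A \emph{profile} $\profile=(A_1,\dots,A_n)$ lists the ballots of $n\geq1$ agents, and $\oplus$ denotes concatenation of profiles.

A \emph{satisfaction function} $\mu$ assigns, in each instance, a value $\mu(p)>0$ to every project. Both $c$ and $\mu$ extend additively to sets. The standard examples are \emph{cost satisfaction}, $\mu(p)=c(p)$, and \emph{cardinality satisfaction}, $\mu(p)=1$.

An allocation $\pi\subseteq\projSet$ is \emph{feasible} if $c(\pi)\leq b$, and $\allocSet(I)$ is the set of feasible allocations. A \emph{rule} $F$ returns a nonempty set $F(I,\profile)\subseteq\allocSet(I)$. It is \emph{exhaustive} if it returns only inclusion-maximal feasible allocations, and \emph{anonymous} if the order of the ballots does not matter.

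\subsection{Noise Models and Estimators}

A \emph{noise model} specifies a probability distribution $\prob(\cdot\mid\pi,I)$ over ballots for each instance $I$ and each \emph{ground truth} $\pi\in\allocSet(I)$. We omit $I$ when it is clear.

\begin{definition}[Maximum likelihood estimator]
The MLE of a noise model is the rule returning all $\pi\in\allocSet(I)$ that maximise $\prod_{i=1}^n\prob(A_i\mid\pi,I)$.
\end{definition}

\noindent One can also restrict the ground truth, and with it the maximisation, to a subset of $\allocSet(I)$ such as the maximal allocations. We impose no such restriction unless we say so.

\begin{definition}[Weak reinforcement]
A rule $F$ satisfies weak reinforcement if $F(I,\profile)=F(I,\profile')$ always implies $F(I,\profile\oplus\profile')=F(I,\profile)$.
\end{definition}

\begin{lemma}[\citealp{CoSa05,ReEn25}]\label{lem:cs}
Every MLE satisfies weak reinforcement, whatever the set of admissible ground truths.
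\end{lemma}

\noindent Every MLE is also clearly anonymous. We will use one further standard fact about estimators.

\begin{lemma}\label{lem:gibbs}
If ballots are drawn independently from $\prob(\cdot\mid\pi)$, then almost surely, for all large $n$, the MLE returns exactly those $\sigma$ with $\prob(\cdot\mid\sigma)=\prob(\cdot\mid\pi)$.
\end{lemma}

\begin{proof}
Allocations with the same distribution as $\pi$ always tie with it. For each of the finitely many other allocations $\sigma$, the average log-likelihood ratio of $\pi$ to $\sigma$ converges almost surely to the Kullback--Leibler divergence of the two distributions, which is positive (possibly infinite).
\end{proof}

\noindent In particular, an MLE with unrestricted ground truth returns every feasible allocation, even the empty one, on some profile. No such MLE can therefore be exhaustive.

\section{Proportionality and Weak Reinforcement}

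We begin with the negative result. The following axioms are the usual ones when $\alpha=1$, and they become weaker as $\alpha$ grows.

\begin{definition}[$\alpha$-EJR and $\alpha$-PJR]
Let $\alpha\geq1$ and $\emptyset\neq T\subseteq\projSet$. A group $S$ of agents is $(\alpha,T)$-\emph{cohesive} if $T\subseteq A_i$ for all $i\in S$ and $|S|/n\geq\alpha\,c(T)/b$. An allocation $\pi$ satisfies
\begin{itemize}
\item $\alpha$-EJR if every $(\alpha,T)$-cohesive group has a member $i$ with $\mu(A_i\cap\pi)\geq\mu(T)$;
\item $\alpha$-PJR if every $(\alpha,T)$-cohesive group $S$ has $\mu\bigl(\pi\cap\bigcup_{i\in S}A_i\bigr)\geq\mu(T)$.
\end{itemize}
A rule satisfies an axiom if every allocation it returns does.
\end{definition}

\noindent Since $\alpha$-EJR implies $\alpha$-PJR, the next theorem excludes both.

\begin{theorem}\label{thm:lower}
With arbitrary costs, no anonymous rule satisfies both weak reinforcement and $\alpha$-PJR if
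\begin{enumerate}
\item[(i)] $\mu$ is cost satisfaction and $\alpha<5/4$, or
\item[(ii)] $\mu$ is cardinality satisfaction and $\alpha<3/2$.
\end{enumerate}
In these cases no MLE satisfies $\alpha$-PJR, whatever the set of admissible ground truths.
\end{theorem}

\begin{proof}
Both parts use the same scheme. The projects are $u$, $v$, and the members of disjoint blocks $R_0,\dots,R_k$ with union $R$. For $j\in\{0,\dots,k\}$, define two profiles with $2k$ agents each.
\begin{center}
\begin{tabular}{ccc}
\toprule
Profile & $k$ agents approve & for each $h\neq j$, one agent approves\\
\midrule
$\profile^u_j$ & $R_j\cup\{u\}$ & $R_h\cup\{v\}$\\
$\profile^v_j$ & $R_j\cup\{v\}$ & $R_h\cup\{u\}$\\
\bottomrule
\end{tabular}
\end{center}
We will choose an instance with $c(u)=c(v)$ in which no feasible allocation other than $R\cup\{u\}$ satisfies $\alpha$-PJR on any $\profile^u_j$. By symmetry, the same holds for $R\cup\{v\}$ and $\profile^v_j$. Repeated use of weak reinforcement then gives
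\[
F(I,\profile^u_0\oplus\dots\oplus\profile^u_k)=\{R\cup\{u\}\},\qquad
F(I,\profile^v_0\oplus\dots\oplus\profile^v_k)=\{R\cup\{v\}\}.
\]
Both concatenations consist of $k$ copies of $R_h\cup\{u\}$ and $k$ copies of $R_h\cup\{v\}$ for every $h$. This contradicts anonymity. It remains to give the instances. Below, $\pi$ is a feasible allocation satisfying $\alpha$-PJR on $\profile^u_j$.

(i) Choose an integer $t\geq1$ with $\alpha\leq(5t+2)/(4t+4)$. Let $k=2$ and $R_h=\{r_h\}$, and set $c(r_h)=t+1$, $c(u)=c(v)=t$ and $b=5t+2$. Then $1/4\geq\alpha(t+1)/b$. The two agents approving $\{r_j,u\}$ are thus cohesive for their whole ballot, so $r_j,u\in\pi$. For $h\neq j$, the agent approving $\{r_h,v\}$ is cohesive for $\{r_h\}$. As $c(v)<c(r_h)$, we get $r_h\in\pi$. The five projects together cost $5t+3>b$, so $\pi=R\cup\{u\}$.

(ii) Choose an integer $t\geq2$ with $\alpha\leq(3t-2)/(2t)$. Let $k=t+1$ and let each block consist of $t$ projects of cost~1. Set $c(u)=c(v)=t^2$ and $b=(3t-2)(t+1)$. Then $1/(2k)\geq\alpha t/b$. Since $c(R_j\cup\{u\})=kt$, the $k$ agents with this ballot are cohesive for it, so $R_j\cup\{u\}\subseteq\pi$. For $h\neq j$, the agent approving $R_h\cup\{v\}$ is cohesive for $R_h$, so $\pi$ contains at least $t$ projects from that ballot. If $v\in\pi$, then
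\[
c(\pi)\geq2t^2+t+(t+1)(t-1)=3t^2+t-1=b+1.
\]
Hence $v\notin\pi$, and $\pi=R\cup\{u\}$.

The claim about MLEs follows from Lemma~\ref{lem:cs}.
\end{proof}

\noindent Under cardinality satisfaction, Sequential Phragm\'en satisfies PJR \citep{LCG22} and the Method of Equal Shares satisfies EJR \citep{PPS21}. By part~(ii), no modification of these rules that keeps PJR can be an MLE. Note that the counterexamples of Rey and Endriss for these particular rules have unit costs, whereas PAV shows that Theorem~\ref{thm:lower} needs unequal costs.

\section{Approximately Proportional Estimators}

Could more elaborate instances push the bound in Theorem~\ref{thm:lower}(i) to infinity? We now show that they cannot. We first give a sufficient condition for approximate proportionality, then a way of turning certain sequential procedures into MLEs, and finally a procedure to which both apply. Throughout, $\mu$ is an arbitrary satisfaction function.

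\subsection{Stable Allocations}

Our sufficient condition is the analogue of the bound on marginal scores that is used in the analysis of PAV \citep{ABC17}.

\begin{definition}[Demand and stability]
For a probability distribution $x$ over ballots, the \emph{demand} for a project $p\notin\pi$ is
\[
d_x(p,\pi)=\sum_{A\ni p}x(A)\,\frac{\mu(p)}{\mu(A\cap\pi)+\mu(p)}.
\]
The allocation $\pi$ is $\alpha$-\emph{stable} for $x$ if $d_x(p,\pi)\leq\alpha\,c(p)/b$ for all $p\notin\pi$. For a profile, we take $x$ to be the empirical distribution of its ballots.
\end{definition}

\noindent Demands are at most~1 and are continuous in $x$. Stability also protects groups that are not cohesive, in the following sense.

\begin{definition}[Approximate core]
An allocation $\pi$ is in the $(\alpha,\beta)$-\emph{core} if there are no nonempty group $S$ and set $T\subseteq\projSet$ with $|S|/n\geq\alpha\,c(T)/b$ and $\mu(A_i\cap T)>\beta\,\mu(A_i\cap\pi)$ for all $i\in S$.
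\end{definition}

\begin{lemma}\label{lem:stable}
An $\alpha$-stable allocation is in the $(\alpha(1+1/\delta),1+\delta)$-core for every $\delta>0$. Under cost satisfaction, it also satisfies $2\alpha$-EJR.
\end{lemma}

\begin{proof}
Let $\pi$ be $\alpha$-stable and write $u_i=\mu(A_i\cap\pi)$. Suppose that $\mu(A_i\cap T)>(1+\delta)u_i$ for all $i$ in a nonempty group $S$. Then $w_i=\mu(A_i\cap(T\setminus\pi))$ exceeds $\delta u_i$, so
\[
\sum_{p\in A_i\cap(T\setminus\pi)}\frac{\mu(p)}{u_i+\mu(p)}\geq\frac{w_i}{u_i+w_i}>\frac{\delta}{1+\delta}.
\]
Summing over $S$ gives $\frac{|S|}{n}\cdot\frac{\delta}{1+\delta}<\sum_{p\in T\setminus\pi}d_x(p,\pi)\leq\alpha\,c(T)/b$. This proves the first claim.

Now let $\mu=c$, and suppose that $S$ is $(2\alpha,T)$-cohesive with $u_i<c(T)$ for all $i\in S$. Then some $p\in T$ is not in $\pi$, and $u_i+c(p)<2c(T)$ for all $i\in S$. Hence $d_x(p,\pi)>\frac{|S|}{n}\cdot\frac{c(p)}{2c(T)}\geq\alpha\,c(p)/b$, a contradiction.
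\end{proof}

\subsection{Decodable Procedures}

A sequential rule can fail weak reinforcement because two profiles may reach the same outcome by different routes. We consider procedures for which this cannot happen. Fix an instance, and let $\Delta$ be the set of probability distributions over its \emph{nonempty} ballots.

\begin{definition}[Linear procedures]
A \emph{linear procedure} is a finite rooted tree in which every non-root node $v$ carries a real function $f_v$ on nonempty ballots. For $x\in\Delta$, write $f_v(x)=\sum_Ax(A)f_v(A)$. A \emph{run} on $x$ is a path from the root to a leaf that always moves to a child $v$ maximising $f_v(x)$, with ties broken in any way. A leaf is \emph{reachable} if it ends a run on some $x\in\Delta$. Every reachable leaf carries a feasible allocation, its \emph{outcome}.

The procedure is \emph{decodable} if distinct reachable leaves have distinct outcomes. It is $\alpha$-\emph{stable} if, for every $x\in\Delta$, the outcome of every run on $x$ is $\alpha$-stable for $x$.
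\end{definition}

\noindent As the entries of $x$ sum to~1, a step may maximise or minimise over any finite family of affine functions of $x$, and this family may depend on the earlier choices.

\begin{lemma}\label{lem:transfer}
Suppose that an instance has a decodable $\alpha$-stable linear procedure, and let $\alpha'>\alpha$. Then there is a noise model for this instance whose MLE returns only $\alpha'$-stable allocations, on every profile. In this model all ballots have positive probability, and distinct ground truths have distinct distributions.
\end{lemma}

\begin{proof}
Let $h$ be the height of the tree and let $\eps>0$ be small. If $\sigma\in\allocSet(I)$ is the outcome of a reachable leaf, this leaf is unique. Let $v_1,\dots,v_t$ be the non-root nodes on the path to it, and for $A\neq\emptyset$ set
\[
s_\eps(A,\sigma)=\sum_{k=1}^t\eps^kf_{v_k}(A).
\]
For every other $\sigma\in\allocSet(I)$, set $s_\eps(A,\sigma)=-1$. Write $s_\eps(x,\sigma)=\sum_Ax(A)s_\eps(A,\sigma)$. Choose $\theta_\sigma\in[0,\eps^{h+1}]$ so that the numbers $s_\eps(\projSet,\sigma)+\theta_\sigma$ are pairwise distinct. Define
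\[
\prob_\eps(A\mid\sigma)=\eps^{h+1}\exp\bigl(s_\eps(A,\sigma)+\theta_\sigma\bigr)\qquad(A\neq\emptyset),
\]
and give the remaining probability to the empty ballot. For small $\eps$, these are pairwise distinct distributions with full support, and $\ln\prob_\eps(\emptyset\mid\sigma)=O(\eps^{h+1})$. All implied constants depend only on the instance, the procedure and $\alpha'$.

We claim that every sufficiently small $\eps$ works. If not, then along a sequence $\eps\to0$ there are profiles $\profile_\eps$ on which the MLE of $\prob_\eps$ returns an allocation $\pi$ with a project $p\notin\pi$ of demand above $\alpha'c(p)/b$. Passing to a subsequence, we may assume that $\pi$ and $p$ are fixed. Let $\xi_\eps>0$ be the fraction of nonempty ballots in $\profile_\eps$, and let $x_\eps\in\Delta$ be their distribution. The demand for $p$ equals $\xi_\eps\,d_{x_\eps}(p,\pi)$. Both factors are at most~1, so
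\begin{equation}\label{eq:violation}
\xi_\eps>\alpha'c(p)/b\qquad\text{and}\qquad d_{x_\eps}(p,\pi)>\alpha'c(p)/b.
\end{equation}
By compactness, we may also assume that $x_\eps\to x\in\Delta$.

The log-likelihood of $\sigma$, divided by the number of nonempty ballots, is
\[
(h+1)\ln\eps+s_\eps(x_\eps,\sigma)+\theta_\sigma+\frac{1-\xi_\eps}{\xi_\eps}\ln\prob_\eps(\emptyset\mid\sigma).
\]
By \eqref{eq:violation}, the last two terms are $O(\eps^{h+1})$. Since $\pi$ maximises the likelihood,
\begin{equation}\label{eq:nearopt}
s_\eps(x_\eps,\sigma)-s_\eps(x_\eps,\pi)\leq O(\eps^{h+1})\qquad\text{for all }\sigma\in\allocSet(I).
\end{equation}
Outcomes of reachable leaves have score $O(\eps)$, and all other allocations have score $-1$. So $\pi$ is the outcome of a reachable leaf, with path $v_1,\dots,v_t$, say.

This path is a run on $x$. Otherwise, let $k\leq h$ be the first index at which $v_k$ does not maximise $f_v(x)$ among its siblings. Follow $v_1,\dots,v_{k-1}$, move to a maximising child $v'$, and complete this to a run on $x$, with outcome $\sigma$. The first $k-1$ terms of the two scores cancel, leaving
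\[
s_\eps(x_\eps,\sigma)-s_\eps(x_\eps,\pi)=\eps^k\bigl(f_{v'}(x)-f_{v_k}(x)+o(1)\bigr).
\]
As $f_{v'}(x)>f_{v_k}(x)$, this contradicts \eqref{eq:nearopt}.

Thus $\pi$ is $\alpha$-stable for $x$. But taking limits in \eqref{eq:violation} gives $d_x(p,\pi)\geq\alpha'c(p)/b$, a contradiction.
\end{proof}

\subsection{A Stable and Decodable Procedure}

Our procedure selects expensive projects in two stages. The union of the two selections does not show which project came from which stage, so this information has to be stored elsewhere. We store it among the cheap projects, by omitting some that are in low demand and funding the others. Steps~1 and~2 make the selections, Steps~3 and~4 find places where omissions are harmless, and Step~5 writes the record.

Divide all costs by $b$, leaving $\mu$ unchanged, so that the budget is~1. Order the projects by nondecreasing cost. Let $C$, the \emph{cheap} projects, be the longest initial segment with $c(C)\leq67/71$, and let $E=\projSet\setminus C$ be the \emph{expensive} ones. If $E=\emptyset$, the procedure is a single leaf with outcome $C$. Otherwise, let $\gamma$ be the smallest cost in $E$. If $\gamma\geq1/71$, we use the same single leaf, since every $p\notin C$ has demand at most $1\leq71c(p)$. In both cases the procedure is decodable and $71$-stable.

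From now on, assume that $\nu=1/(71\gamma)>1$. Every cheap project costs at most $\gamma$, and the maximality of $C$ gives
\begin{equation}\label{eq:cheap}
c(C)>67/71-\gamma=(67\nu-1)\gamma.
\end{equation}

\subsubsection{Expensive Projects}

Let $\lambda=71/2$, and fix an order of $E$ by nonincreasing $\mu$.

\paragraph{Step 1.}
Start with $Y=\emptyset$ and scan $E$ in this order. At project $p$, compare the total weight under $x$ of the ballots $A$ with $p\in A$ and $A\cap Y=\emptyset$ to $\lambda c(p)$. Add $p$ to $Y$ if the weight is larger, and skip $p$ if it is smaller. In case of equality, either choice is allowed.

\medskip\noindent For a ballot $A$ that meets the final set $Y$, let $a(A)$ be the first project of $A\cap Y$. Let $A^+$ be the set of projects in $A\cap(E\setminus Y)$ that come after $a(A)$, so that $\mu(p)\leq\mu(a(A))$ for all $p\in A^+$. For the other ballots, let $A^+=\emptyset$.

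\paragraph{Step 2.}
Choose $Z\subseteq E\setminus Y$ maximising
\[
\sum_{A:\,A\cap Y\neq\emptyset}x(A)\ln\bigl(\mu(a(A))+\mu(A^+\cap Z)\bigr)-\lambda c(Z),
\]
and let $W=Y\cup Z$. For fixed $Y$ and $Z$, this objective is affine in $x$.

\begin{lemma}\label{lem:expensive}
In every run on $x$, we have $c(W)\leq4/71$ and $|W|\leq4\nu$. Moreover, if $\pi\cap E=W$, then $d_x(p,\pi)\leq71c(p)$ for all $p\in E\setminus W$.
\end{lemma}

\begin{proof}
The sets of ballots counted in Step~1 for different members of $Y$ are disjoint, so $\lambda c(Y)\leq1$.

For $A$ meeting $Y$, write $U_A=\mu(a(A))+\mu(A^+\cap Z)$. Removing $p\in Z$ does not increase the objective of Step~2. Using $\ln(1+y)\leq y$ and then $\mu(p)\leq\mu(a(A))$, we get
\begin{align*}
\lambda c(p)&\leq\sum_{A:\,p\in A^+}x(A)\ln\frac{U_A}{U_A-\mu(p)}
\leq\sum_{A:\,p\in A^+}x(A)\frac{\mu(p)}{U_A-\mu(p)}\\
&\leq\sum_{A:\,p\in A^+}x(A)\frac{\mu(p)}{\mu(A^+\cap Z)}.
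\end{align*}
Summing over $p\in Z$ gives $\lambda c(Z)\leq1$. Hence $\gamma|W|\leq c(W)\leq2/\lambda=4/71=4\nu\gamma$.

Now let $p\in E\setminus W$. The ballots with $p\in A\setminus A^+$ are exactly those counted when $p$ was skipped in Step~1. They contribute at most $\lambda c(p)$ to $d_x(p,\pi)$. For the ballots with $p\in A^+$, we have $U_A\leq\mu(A\cap\pi)$. Since $y/(1+y)\leq\ln(1+y)$, they contribute at most
\[
\sum_{A:\,p\in A^+}x(A)\frac{\mu(p)}{U_A+\mu(p)}\leq\sum_{A:\,p\in A^+}x(A)\ln\frac{U_A+\mu(p)}{U_A}\leq\lambda c(p).
\]
The last inequality holds because adding $p$ to $Z$ does not increase the objective. In total, $d_x(p,\pi)\leq2\lambda c(p)=71c(p)$.
\end{proof}

\subsubsection{Cheap Projects}

We group the cheap projects into disjoint \emph{bundles}, independently of $x$. Each cheap project of cost at least $\gamma/2$ is a bundle on its own. The others are collected one at a time, and a bundle is closed as soon as its cost reaches $\gamma/2$. Every bundle then costs between $\gamma/2$ and $\gamma$, and the leftover projects cost less than $\gamma/2$ in total. By \eqref{eq:cheap}, there are more than $67\nu-3/2$ bundles.

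Pair up the bundles, with at most one left over, into \emph{cells} $G_j=B_j^0\cup B_j^1$ for $j\in[K]=\{1,\dots,K\}$. Since $\nu>1$,
\begin{equation}\label{eq:cells}
K>\frac{67\nu}{2}-\frac54>32\nu.
\end{equation}
For $J\subseteq[K]$, write $G_J=\bigcup_{j\in J}G_j$.

We will fund all cells outside some set $D\subseteq[K]$ in full, and omit at most one project from each cell in $D$. For $j\in D$ and $p\in G_j$, define
\[
e_D(p)=\sum_{A\ni p}x(A)\,\frac{\mu(p)}{\mu\bigl(A\cap G_{([K]\setminus D)\cup\{j\}}\bigr)},
\qquad
\ell_D(j)=\sum_{p\in G_j}e_D(p).
\]
Both are linear in $x$. The first will bound the demand for $p$ if it is omitted, whatever is omitted from the other cells in $D$.

\paragraph{Step 3.}
Choose $D\subseteq[K]$ of size $\lceil3K/4\rceil$ minimising $\sum_{j\in D}\ell_D(j)$.

\paragraph{Step 4.}
Choose $Q\subseteq D$ maximising $\sum_{j\in Q}\bigl(\frac{1}{2\nu}-\ell_D(j)\bigr)$.

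\begin{lemma}\label{lem:cheap}
In every run, $\ell_D(j)\leq1/(2\nu)$ for all $j\in Q$, and $|W|+(K-|Q|)\leq|Q|$.
\end{lemma}

\begin{proof}
Let $k=\lceil3K/4\rceil$. Setting $J=([K]\setminus D)\cup\{j\}$ gives a bijection between the pairs $(D,j)$ with $|D|=k$ and $j\in D$, and the pairs $(J,j)$ with $|J|=K-k+1$ and $j\in J$. For a fixed $J$, the corresponding values $\ell_D(j)$ add up to
\[
\sum_Ax(A)\sum_{p\in A\cap G_J}\frac{\mu(p)}{\mu(A\cap G_J)}\leq1.
\]
The set $D$ chosen in Step~3 is at least as good as the average set of size $k$. As $4k\leq3K+3$,
\[
\sum_{j\in D}\ell_D(j)\leq\binom{K}{K-k+1}\Big/\binom{K}{k}=\frac{k}{K-k+1}\leq3.
\]
By Step~4, $\ell_D(j)\leq1/(2\nu)$ for $j\in Q$ and $\ell_D(j)\geq1/(2\nu)$ for $j\in D\setminus Q$. Hence $|D\setminus Q|\leq6\nu$ and $|Q|\geq3K/4-6\nu$. By \eqref{eq:cells} and Lemma~\ref{lem:expensive},
\[
2|Q|-K\geq K/2-12\nu>4\nu\geq|W|.\qedhere
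\]
\end{proof}

\noindent Each cell in $Q$ will hold one bit. The lemma says that this is enough to record both $Y$ and $D$.

\paragraph{Step 5.}
Form a binary word as follows. For each $p\in W$, in the fixed order, write whether $p\in Y$. Then, for each $j\in[K]\setminus Q$, in increasing order, write whether $j\in D$. Pad the word with zeros to length $|Q|$, and index its bits in increasing order as $(z_j)_{j\in Q}$. For each $j\in Q$ in turn, choose $r_j\in B_j^{z_j}$ minimising $e_D(r_j)/c(r_j)$. The outcome is
\[
\pi=W\cup\bigl(C\setminus\{r_j: j\in Q\}\bigr).
\]

\noindent The nodes of our tree are the partial sequences of choices in Steps~1--5. Each choice optimises over finitely many affine functions of $x$ determined by the earlier choices, so this is a linear procedure. A node at which the word would be longer than $|Q|$ is made a leaf. By Lemma~\ref{lem:cheap}, such a leaf is not reachable.

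\begin{proposition}\label{prop:procedure}
For every instance and satisfaction function, the procedure above is decodable and $71$-stable.
\end{proposition}

\begin{proof}
The single-leaf cases were treated above. Consider a run on $x$ with outcome $\pi$. By Lemma~\ref{lem:expensive}, $c(\pi)\leq4/71+67/71=1$, so $\pi$ is feasible.

The same lemma bounds the demand for the expensive projects outside $\pi$. The only other projects outside $\pi$ are the $r_j$. Since $\pi\cup\{r_j\}$ contains $G_j$ and all cells outside $D$, we have $d_x(r_j,\pi)\leq e_D(r_j)$. The choice of $r_j$ and Lemma~\ref{lem:cheap} give
\[
\frac{e_D(r_j)}{c(r_j)}\leq\frac{\sum_{p\in B_j^{z_j}}e_D(p)}{c(B_j^{z_j})}\leq\frac{\ell_D(j)}{\gamma/2}\leq\frac{1}{\nu\gamma}=71.
\]
So $\pi$ is $71$-stable for $x$.

Finally, we recover all choices from $\pi$ and the instance. First, $W=\pi\cap E$. The set $C\setminus\pi$ has one project in each cell of $Q$ and no other members. It therefore determines $Q$ and all $r_j$, and the bundle containing $r_j$ determines $z_j$. The first $|W|$ bits of the word give $Y$, and hence $Z=W\setminus Y$. The next $K-|Q|$ bits give $D\setminus Q$, and hence $D$. Thus $\pi$ determines its leaf.
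\end{proof}

\noindent We can now state the main result.

\begin{theorem}\label{thm:main}
For every satisfaction function $\mu$, there is a noise model, with all feasible allocations as ground truths, whose MLE has the following properties.
\begin{enumerate}
\item[(i)] On every instance and profile, each returned allocation is $72$-stable and lies in the $(72(1+1/\delta),1+\delta)$-core for every $\delta>0$.
\item[(ii)] If $\mu$ is cost satisfaction, the MLE satisfies $144$-EJR.
\item[(iii)] For every instance and ground truth, on ballots drawn from the model, the MLE returns the ground truth alone with probability tending to~1 as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each instance, apply Lemma~\ref{lem:transfer} with $\alpha=71$ and $\alpha'=72$ to the procedure of Proposition~\ref{prop:procedure}. Lemma~\ref{lem:stable} then gives (i) and (ii). Distinct ground truths have distinct distributions, so Lemma~\ref{lem:gibbs} gives (iii).
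\end{proof}

\section{Normalised Utilitarian Rules}

We end with the two rules whose status \citet{ReEn25} left open. For $\mu$ either cardinality or cost satisfaction, the \emph{normalised utilitarian rule} returns the feasible allocations maximising $\sum_i\mu(A_i\cap\pi)/\mu(\pi)$. We give the empty allocation score~0. The proof below also works if that allocation is excluded.

\begin{proposition}\label{prop:normalised}
Neither normalised utilitarian rule is an MLE, even when all projects have cost~1.
\end{proposition}

\begin{proof}
Take two projects $p$ and $q$ of cost~1 and let $b=2$, so that the two rules coincide. Suppose that this rule is an MLE. For each of the three nonempty allocations $\pi$, write $y_\pi=\prob(\{p\}\mid\pi)$ and $z_\pi=\prob(\{q\}\mid\pi)$.

All three allocations win on the one-agent profiles $(\emptyset)$ and $(\{p,q\})$. They thus agree on the probabilities of these two ballots, and so $y_\pi+z_\pi$ does not depend on $\pi$. All three also win on $(\{p\},\{q\})$, so $y_\pi z_\pi$ does not depend on $\pi$ either. Hence the three numbers $y_\pi$ are roots of a single monic quadratic.

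The only winner on $(\{p\})$ is $\{p\}$, so both $y_{\{q\}}$ and $y_{\{p,q\}}$ are smaller than $y_{\{p\}}$. They must then be equal, which gives $z_{\{q\}}=z_{\{p,q\}}$. This contradicts the fact that $\{q\}$ is the only winner on $(\{q\})$.
\end{proof}

\section{Conclusion}

With unequal costs, an MLE cannot satisfy PJR exactly under either standard satisfaction function. Under cost satisfaction, however, the loss does not grow with the instance: for unrestricted ground truths, the infimum of the factors $\alpha$ for which some MLE satisfies $\alpha$-EJR lies between $5/4$ and $144$. Table~\ref{tab:results} collects our results on proportionality.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llccc}
\toprule
& & Anonymity and & \multicolumn{2}{c}{MLE with ground truth}\\
Satisfaction & Guarantee & weak reinforcement & unrestricted & maximal\\
\midrule
Cost & $\alpha$-PJR, $\alpha<5/4$ & \xmark & \xmark & \xmark\\
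Cardinality & $\alpha$-PJR, $\alpha<3/2$ & \xmark & \xmark & \xmark\\
Cost & $144$-EJR & \cmark & \cmark & ?\\
Any $\mu$ & $(72(1+\frac1\delta),1+\delta)$-core & \cmark & \cmark & ?\\
\bottomrule
\end{tabular}
\caption{Results for arbitrary costs. A \cmark{} means that some rule of the given kind has the guarantee, a \xmark{} that none does, and a ? that we leave the case open.}
\label{tab:results}
\end{table}

Several questions remain. The two constants are far apart, and we do not know the optimal one. For cardinality satisfaction, our positive result loses a factor $1+\delta$ in satisfaction, and we do not know whether some MLE satisfies $\alpha$-EJR for a constant $\alpha$. Our procedure stores information by leaving projects unfunded, so it does not directly extend to ground truths that must be maximal. Finally, our noise model puts most of its probability on the empty ballot and treats projects asymmetrically. It would be valuable to know which natural restrictions on the noise still permit a constant factor.

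\end{document}
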